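# NON-PARAMETRIC ESTIMATION OF OCCUPATION TIMES FROM COUNTS WHEN PARTICLES MAY RETURN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Poisson system of independent particles moves in and out of a region, and only the number inside is recorded. We estimate, on $[0,1]$, the law $G$ of the duration of a visit, with no model for the motion. The $M/G/\infty$ queue is the case in which no particle returns. Over all records with entry rate at most $\Lambda\ge1$ and effective number of particles at least $n$, the minimax risk lies between two expressions of the form $C\exp\{-c(\log n)^2/(\Lambda+\log n)\}$. The upper bound is attained by a linear programme with no tuning parameter. Thus uniformly consistent estimation is possible exactly when $\log n\gg\Lambda^{1/2}$. If $\Lambda$ bounds a second or higher moment of the exit counts, the threshold is $\Lambda^{1/3}$. For testing that $G$ is standard exponential, the threshold lies between $\Lambda^{1/3}$ and $(\Lambda\log\Lambda)^{1/3}$ with no such bound. For Ornstein-Uhlenbeck particles our estimator is consistent, while the one based on Reynolds' formula is not.

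*Key words and phrases*: Infinite-server queue, Smoluchowski process, feedback, Palm distribution, minimax risk, test of exponentiality.

## 1. Introduction

Independent particles pass in and out of a region. We see the number $Q_t$ inside at time $t$, but cannot tell one particle from another. The object of study is the *occupation-time law* $G$, the distribution of the time from an entry to the next exit of the same particle. In queueing terms, $G$ is the service-time law at one station of an infinite-server network whose routing, feedback and other stations are unknown and unobserved.

Bingham and Pitts (1999), following Bingham and Dunham (1997), wanted to learn $G$ for diffusing particles, and in particular to learn whether it is exponential. They modelled $Q$ as an $M/G/\infty$ queue, in which every entry is made by a new particle. But diffusing particles come back. We show that for the Ornstein-Uhlenbeck system that motivated their paper, their correlation estimator converges to a function with a power tail, although its target has an exponential tail.

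We therefore drop the model, and assume only a stationary Poisson system with finite mean count and finite entry rate $\lambda$. The unit of time is chosen so that $G$ is wanted on $[0,1]$. The size of a record is measured by an effective number $n$ of particles, defined in Section 2. An observer who could track the particles would have error $O(n^{-1/2})$, whatever $\lambda$ is. We ask what an observer who can only count is able to do, in three problems.

I. *Estimation.* We give one estimator for all dynamics. For fixed $\lambda$ it has the pointwise rate $n^{-1/2}$. For large $\lambda$ it is accurate once $\log n$ is a large multiple of $\lambda^{1/2}$.

II. *The limits of estimation.* We show that in the worst case no estimator succeeds with $\log n$ of smaller order. We find the order of the exponent of the minimax risk for all $n\ge2$ and all rate bounds $\Lambda\ge1$, and also under a moment bound of any order $p\ge1$ on the number of exits of a particle.

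III. *Testing exponentiality.* This is much easier than estimation. For a null with known mean and a small fixed separation, the threshold is $\log n=\lambda^{1/3+o(1)}$.

For the $M/G/\infty$ queue, estimators are due to Brown (1970), Bingham and Pitts (1999), Hall and Park (2004), Blanghaps *et al.* (2013) and Goldenshluger (2016, 2018), and a test of exponentiality to Grübel and Wegener (2011). Goldenshluger's estimators need $n$ only polynomial in $\lambda$, so returns change the nature of the problem. Edelmann and Wichelhaus (2014) treat discrete-time networks observed at their nodes. Goldenshluger and Jacobovic (2021) treat counts of particles known to be in uniform or in Brownian motion. We know of no earlier risk bound for $G$ when the dynamics are unspecified.

Section 2 contains preliminaries and Section 3 the physical example. Problem I is treated in Section 4 (Theorem 4.1). The results for Problems II and III are stated in Section 5 (Theorems 5.1 and 5.3) and proved in Section 6.

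## 2. Theoretical preliminaries

A *path* is a right-continuous function $\xi:\mathbb R\to\{0,1\}$ with finitely many jumps in bounded intervals. It indicates when one particle is in the region. Its *visits* are the maximal intervals on which $\xi=1$. Write $a_\xi$ and $d_\xi$ for the counting measures of its entries and exits.

A *system* is a $\sigma$-finite, shift-invariant measure $\nu$ on paths such that
$$\mu:=\nu(\xi(0)=1)<\infty,\qquad 0<\lambda:=\int a_\xi(0,1]\,\nu(d\xi)<\infty .$$
Since $a_\xi(0,1]-d_\xi(0,1]=\xi(1)-\xi(0)$, exits also have rate $\lambda$. We define $\lambda G(x)$ as the $\nu$-integral of the number of visits that begin in $(0,1]$ and last at most $x$. Successive visits and absences of a particle may depend on each other in any way.

The particles form a Poisson process $\Pi$ with intensity $\nu$, and
$$Q_t=\sum_{\xi\in\Pi}\xi(t),\qquad A=\sum_{\xi\in\Pi}a_\xi,\qquad D=\sum_{\xi\in\Pi}d_\xi .$$
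The paths that jump at a given time form a $\nu$-null set, so almost surely no two particles jump together. Hence $A$ and $D$ count the upward and downward jumps of $Q$. The data are $(Q_t)_{0\le t\le T}$, with $T\ge2$.

We use two standard facts (Last and Penrose (2017), Theorems 4.1 and 18.7). The *Mecke formula* says that $E\sum_{\xi\in\Pi}f(\xi,\Pi)=\int Ef(\xi,\Pi+\delta_\xi)\,\nu(d\xi)$ for $f\ge0$. The *Poincaré inequality* says that for square-integrable $\Phi(\Pi)$,
$$\operatorname{var}\Phi(\Pi)\le\int E\{\Phi(\Pi+\delta_\xi)-\Phi(\Pi)\}^2\,\nu(d\xi).\tag{2.1}$$

A long record may be dominated by a few particles, so $T$ alone does not measure its size. Let $N_\xi$ and $N$ be the numbers of jumps of $\xi$ and of $Q$ in $(0,T]$. The *effective number of particles* is
$$n(\nu,T):=\frac{(EN)^2}{\operatorname{var}N}=\frac{(2\lambda T)^2}{\int N_\xi^2\,\nu(d\xi)} .$$
For $M/G/\infty$ we have $N_\xi\le2$, so $\lambda T\le n(\nu,T)\le2\lambda T$. If $Q$ is ergodic and $\operatorname{var}N<\infty$, then $n(\nu,T)\to\infty$ by the mean ergodic theorem.

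With tracking, one would estimate $G(x)$ by a ratio of two counts of visits, each of variance at most $\operatorname{var}N$. This gives the error $O(n(\nu,T)^{-1/2})$ mentioned above.

For $p\ge1$, $\Lambda\ge1$ and $n\ge2$, let
$$\mathcal C_p(T,n,\Lambda):=\Big\{\nu:\ \int d_\xi(0,1]^p\,\nu(d\xi)\le\Lambda,\quad n(\nu,T)\ge n\Big\}.$$
Always $\lambda\le\Lambda$ on this class. The main case is $p=1$, where the first condition says only that. Put
$$\kappa:=\min(p,2),\qquad \Psi_p(n,\Lambda):=\log n\cdot\min\Big\{1,\Big(\frac{\log n}{\Lambda}\Big)^{1/\kappa}\Big\}.$$
Thus $\Psi_1$ is within a factor 2 of $(\log n)^2/(\Lambda+\log n)$. Throughout, $\|\cdot\|_\infty$ is the supremum over $[0,1]$. Outside Section 3, $c$ and $C$ are positive constants depending at most on $p$.

For $x\in[0,1]$ define three laws on $\{0,1,\dots\}$:
$$P_x(l):=P(D(0,x]=l),\qquad P^0_x(l):=\frac1\lambda E\int_{(0,1]}I(D(s,s+x]=l)\,A(ds),$$
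$$F_x(l):=\frac1\lambda\iint_{(0,1]}I(d_\xi(s,s+x]=l)\,a_\xi(ds)\,\nu(d\xi).$$
The first two describe the number of exits after an arbitrary time and after an entry. Both are observable. The third describes the exits of the entering particle alone.

PROPOSITION 2.1. *For every system,*
$$P^0_x=P_x*F_x,\qquad F_x(0)=1-G(x).$$

PROOF. By the Mecke formula,
$$\lambda P^0_x(l)=\iint_{(0,1]}P(D(s,s+x]+d_\xi(s,s+x]=l)\,a_\xi(ds)\,\nu(d\xi),$$
and $D(s,s+x]$ has law $P_x$. A visit beginning at $s$ lasts longer than $x$ exactly when $d_\xi(s,s+x]=0$. □

This is the classical form of the Palm law of an infinitely divisible point process. See Daley and Vere-Jones (2008), Chapter 13, and for recent statistical uses Beraha *et al.* (2025). The term $l=0$ gives $1-G(x)=P^0_x(0)/P_x(0)$, which is the idea behind Brown's estimator and the $J$-function of van Lieshout and Baddeley (1996). That ratio needs intervals free of exits, whose probability may be as small as $e^{-\lambda x}$. We shall use all the terms.

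## 3. Applied background and the $M/G/\infty$ model

Let particles start from a homogeneous Poisson process on the line. Each is displaced by an independent copy of $Y_t=\int_0^tV_u\,du$, where $V$ is a centred stationary Ornstein-Uhlenbeck process. The region is an interval of length $r$. Lebesgue measure is preserved by the motion, so this defines a system.

Write $\rho$ for the autocorrelation function of $Q$, and $G^*(h):=\int_0^h(1-G)\big/\int_0^\infty(1-G)$. For $M/G/\infty$, Reynolds' formula gives $\rho=1-G^*$. On this basis Bingham and Pitts (1999), §5, estimate $1-G^*$ by sample autocorrelations on a grid.

PROPOSITION 3.1. *For the Ornstein-Uhlenbeck system, with constants depending on its parameters:*

(i) *the sample autocorrelation at lag $h$ converges in probability to $\rho(h)$, and $\rho(h)\sim ch^{-1/2}$ as $h\to\infty$;*

(ii) *$1-G^*(h)\le Ce^{-ch}$;*

(iii) *$n(\nu,T)\ge c\sqrt T$.*

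PROOF. Let $\sigma_h^2:=\operatorname{var}Y_h$. Then $\sigma_h^2\sim ch$ at infinity, and $\sigma_h\ge c\min(h,\sqrt h)$.

(i) We have $\rho(h)=E(1-|Y_h|/r)^+\sim r/(\sqrt{2\pi}\,\sigma_h)$. The joint cumulant of $Q$ at times $t_1\le\dots\le t_i$ is $\nu(\xi(t_1)=\dots=\xi(t_i)=1)\le\mu\rho(t_i-t_1)$. Hence $\operatorname{cov}(Q_0,Q_s)$ and $\operatorname{cov}(Q_0Q_h,Q_sQ_{s+h})$ tend to zero as $s\to\infty$. So the sample moments converge in mean square.

(ii) Given the past, $Y_{i+1}-Y_i$ is Gaussian with a fixed positive variance. It therefore lies in $[-r,r]$ with conditional probability at most some $q<1$. Thus
$$\lambda\int_h^\infty(1-G)\le\nu(\xi=1\text{ on }[0,h])\le\mu q^{\lfloor h\rfloor}.$$

(iii) Let $N(y)$ be the number of solutions of $Y_t=y$ in $(0,T]$. Every jump of a path is a crossing of one of two levels, so it suffices to show that $\int EN(y)^2dy=O(T^{3/2})$. First, $\int EN(y)\,dy=TE|V_0|$. Next, Rice's formula for factorial moments (Azaïs and Wschebor (2009), Theorem 3.2), integrated over $y$, gives
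$$\int E[N(y)(N(y)-1)]\,dy=\int_0^T\!\!\int_0^T\frac{E(|V_sV_t|\mid Y_t=Y_s)}{\sqrt{2\pi}\,\sigma_{|t-s|}}\,ds\,dt .$$
Put $h=|t-s|$. Under the conditioning, $V_s$ and $V_t$ are centred with variance at most $\min\{EV_0^2,E(V_0-Y_h/h)^2\}\le C\min(1,h)$. So the integrand is at most $C\min(1,h^{-1/2})$. □

By (i) and (ii), the correlation estimator is inconsistent here at all large lags. By (iii) and Theorem 4.1 below, ours is consistent in $\|\cdot\|_\infty$, with pointwise error $O(T^{-1/4})$.

## 4. Count data: non-parametric approach via deconvolution

Put $S:=T-1$ and form the empirical laws
$$\hat P_x(l):=\frac1S\int_0^SI(D(s,s+x]=l)\,ds,\qquad \hat P^0_x(l):=\frac1{A(0,S]}\int_{(0,S]}I(D(s,s+x]=l)\,A(ds),$$
with $\hat P_x^0:=0$ if $A(0,S]=0$. For a sequence $u$ write
$$\|u\|:=\sum_{l\ge0}\frac{|u(l)|}{(l+1)^2}.$$
The weights decrease, so $\|u*F\|\le\|u\|$ for every sub-probability $F$ on $\{0,1,\dots\}$.

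Let $\hat F_x$ minimise $\|\hat P^0_x-\hat P_x*F\|$ over such $F$, with ties resolved by taking $F(0)$ least. Our estimator is
$$\hat G(x):=1-\hat F_x(0).$$
Mass of $F$ beyond the largest support point of $\hat P^0_x$ only increases the criterion, so this is a finite linear programme. It uses no knowledge of $n$, $\Lambda$ or $p$.

THEOREM 4.1. (i) *For all $p\ge1$, $\Lambda\ge1$, $n\ge2$, $T\ge2$ and $\nu\in\mathcal C_p(T,n,\Lambda)$,*
$$E\|\hat G-G\|_\infty\le C\exp\{-c\,\Psi_p(n,\Lambda)\}.$$

(ii) *For every system with $\operatorname{var}N<\infty$ and every $x\in[0,1]$,*
$$E|\hat G(x)-G(x)|\le C(1+\lambda)e^\lambda\,n(\nu,T)^{-1/2}.$$

*The constants are absolute.*

We need two lemmas. The first bounds the sampling errors
$$\mathcal E_x:=\|\hat P_x-P_x\|+\|\hat P^0_x-P^0_x\|,\qquad \mathcal E:=\sup_{x\le1}\mathcal E_x,$$
without any mixing condition.

LEMMA 4.2. *With $\sigma:=(1+\lambda)n(\nu,T)^{-1/2}$, we have $E\mathcal E_x\le C\sigma$ and $E\mathcal E\le C\sigma^{2/3}$.*

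PROOF. As $\mathcal E\le4$, we may assume $\sigma\le1$. For $l\ge-1$ put
$$U_l(x):=\frac1S\int_0^SI(D(s,s+x]>l)\,ds,\qquad V_l(x):=\frac1{\lambda S}\int_{(0,S]}I(D(s,s+x]>l)\,A(ds).$$
Let $B_\xi:=\{s\in(0,S]:d_\xi(s,s+1]\ge1\}$. Its Lebesgue measure satisfies $|B_\xi|\le N_\xi$, and $\nu\{\xi:s\in B_\xi\}\le\lambda$ for each $s$.

Adding $\xi$ to $\Pi$ changes $SU_l(x)$ by at most $N_\xi$, and $\lambda SV_l(x)$ by at most $N_\xi+A(B_\xi)$. Now
$$EA(B_\xi)^2=\lambda^2|B_\xi|^2+\int a_\zeta(B_\xi)^2\,\nu(d\zeta),$$
and for each path $\zeta$,
$$\int a_\zeta(B_\xi)^2\,\nu(d\xi)\le N_\zeta\int_{(0,S]}\nu\{\xi:s\in B_\xi\}\,a_\zeta(ds)\le\lambda N_\zeta^2 .$$
So (2.1) gives
$$\operatorname{var}(SU_l(x))\le\operatorname{var}N,\qquad \operatorname{var}(\lambda SV_l(x))\le2(1+\lambda+\lambda^2)\operatorname{var}N.$$
Since $\operatorname{var}N\le16\lambda^2S^2/n(\nu,T)$, both $U_l(x)$ and $V_l(x)$ have variance at most $32\sigma^2$.

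Let $X$ be $U_l$ or $V_l$. It is non-decreasing and right-continuous in $x$, with mean function $\bar X$ taking values in $[0,1]$. For an integer $r\ge1$, choose at most $r+2$ points $0=x_0<x_1<\cdots$, the last equal to 1, with $\bar X(x_i-)-\bar X(x_{i-1})\le1/r$. By monotonicity, $\|X-\bar X\|_\infty$ is at most $1/r$ plus the largest deviation at the points $x_i$ and $x_i-$. The variance bound holds at left limits by Fatou's lemma. Hence $E\|X-\bar X\|_\infty\le1/r+C\sigma\sqrt r$, which is at most $C\sigma^{2/3}$ for $r=\lceil\sigma^{-2/3}\rceil$.

Finally, $\hat P_x(l)=U_{l-1}(x)-U_l(x)$ has mean $P_x(l)$. Also $V_{l-1}(x)-V_l(x)$ has mean $P^0_x(l)$, and it differs from $\hat P^0_x(l)$ by at most $|V_{-1}-1|$. Sum over $l$ with the weights $(l+1)^{-2}$. □

For $0<\epsilon\le1$ let $\Gamma_\epsilon$ be the arc $\{e^{-\epsilon^2+i\omega}:|\omega|\le\epsilon\}$. Write $u[z]:=\sum_lu(l)z^l$. Since $(l+1)^2e^{-l\epsilon^2}\le2\epsilon^{-4}$,
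$$|u[z]|\le2\epsilon^{-4}\|u\|\qquad(z\in\Gamma_\epsilon).\tag{4.1}$$

LEMMA 4.3. *Let $P,F,F'$ be sub-probabilities, with $|P[z]|\ge\beta>0$ on $\Gamma_\epsilon$. Then*
$$|F(0)-F'(0)|\le4\big(\|P*(F-F')\|/\beta\big)^{\epsilon/\pi}.$$

PROOF. The function $f(z):=(F[z]-F'[z])/2$ is analytic and bounded by 1 in the unit disc. By (4.1), $|f|\le\epsilon^{-4}\|P*(F-F')\|/\beta$ on $\Gamma_\epsilon$, which is a fraction $\epsilon/\pi$ of the circle $|z|=e^{-\epsilon^2}$. Now $\log|f(0)|$ is at most the mean of $\log|f|$ over this circle, and $\epsilon^{-4\epsilon/\pi}\le e^{4/(e\pi)}<2$. □

PROOF OF THEOREM 4.1. By minimality and Proposition 2.1,
$$\|\hat P^0_x-\hat P_x*\hat F_x\|\le\|\hat P^0_x-\hat P_x*F_x\|\le\mathcal E_x.$$
The triangle inequality then gives
$$\|P_x*(\hat F_x-F_x)\|\le2\mathcal E_x,\qquad\|\hat P_x*(\hat F_x-F_x)\|\le2\mathcal E_x.\tag{4.2}$$
The term $l=0$ of the first norm is $P_x(0)|\hat G(x)-G(x)|$, and $P_x(0)=\exp\{-\nu(d_\xi(0,x]\ge1)\}\ge e^{-\lambda}$. With Lemma 4.2, this proves (ii).

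For (i), use $P_x[z]=\exp\{-\int(1-z^{d_\xi(0,x]})\,\nu(d\xi)\}$ and $1-\cos u\le\min(u^2,|u|,2)$. Writing $d$ for $d_\xi(0,1]$, we get for $z\in\Gamma_\epsilon$ and $x\le1$
$$-\log|P_x[z]|\le\int\big\{d\epsilon^2+\min(d^2\epsilon^2,d\epsilon,2)\big\}\,\nu(d\xi).\tag{4.3}$$
The integrand is at most $2(d\epsilon)^\kappa$, so the right side is at most $2\Lambda\epsilon^\kappa$.

If $\Lambda>n^{1/8}$, then $\Psi_p$ is bounded by an absolute constant and there is nothing to prove. Otherwise $E\mathcal E\le Cn^{-1/4}$ by Lemma 4.2. Take $\epsilon:=\min\{1,(\log n/(12\Lambda))^{1/\kappa}\}$, so that $|P_x[z]|\ge n^{-1/6}$ on $\Gamma_\epsilon$. By (4.2), Lemma 4.3 and Jensen's inequality,
$$E\|\hat G-G\|_\infty\le4\big(2n^{1/6}E\mathcal E\big)^{\epsilon/\pi}\le C\exp\{-\epsilon\log n/(12\pi)\}.$$
Since $\epsilon\log n\ge\Psi_p/12$, (i) follows. □

*Remark* 1. Replacing $\hat G$ by its running maximum makes it monotone and does not increase $\|\hat G-G\|_\infty$. To estimate $G$ on $[0,t]$, rescale time. For $p=1$, $\Lambda$ then bounds $\lambda t$.

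*Remark* 2. Continuation from a short arc, as in Lemma 4.3, is a known device (Borwein and Erdélyi (1997)). Linear programmes were analysed by complex methods for population recovery by Moitra and Saks (2013) and Polyanskiy *et al.* (2017). For $p\ge2$ our exponent has the form that the latter found for noisy population recovery. There the samples are independent and the noise is known. Here there is one dependent record, and the noise is produced by the unknown system itself.

## 5. Lower bounds and exponentiality: results

The estimator $\hat G$ uses only counts of exits in short windows. Our main result is that no use of the whole record improves the order of its exponent.

THEOREM 5.1. *Let $p\ge1$, $\Lambda\ge1$ and $n\ge2$. There are $T\in[n,C\max(n,\Lambda)]$ and two systems in $\mathcal C_p(T,n,\Lambda)$ such that every estimator $\tilde G(1)$ based on $(Q_t)_{0\le t\le T}$ satisfies*
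$$E|\tilde G(1)-G(1)|\ge c\exp\{-C\,\Psi_p(n,\Lambda)\}$$
*under one of them. In both systems, all visits of a particle fall within a period of length at most $4$ if $p\ge2$, and at most $C(\log T)^2$ if $p<2$.*

Define the minimax risk by
$$R_p(n,\Lambda):=\sup_{T\ge2}\ \inf_{\tilde G}\ \sup_{\nu\in\mathcal C_p(T,n,\Lambda)}E\|\tilde G-G\|_\infty .$$
Theorems 4.1 and 5.1 give the following at once.

COROLLARY 5.2. *For all $p\ge1$, $\Lambda\ge1$ and $n\ge2$,*
$$ce^{-C\Psi_p(n,\Lambda)}\le R_p(n,\Lambda)\le Ce^{-c\Psi_p(n,\Lambda)}.$$
*For fixed $p$, along any sequence of pairs $(n,\Lambda)$, $R_p(n,\Lambda)\to0$ if and only if $\Lambda^{-1/(\kappa+1)}\log n\to\infty$.*

In particular, with only the entry rate bounded, a small error $\delta\ge e^{-\Lambda}$ requires $\log n$ of exact order $\sqrt{\Lambda\log(1/\delta)}$.

We turn to exponentiality. Take the hypothesised mean as the unit of time, and put $G_0(x):=1-e^{-x}$. Within $\mathcal C_1(T,n,\Lambda)$, consider
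$$H_0:\ G=G_0\qquad\text{against}\qquad H_\delta:\ \|G-G_0\|_\infty\ge\delta .$$

THEOREM 5.3. (i) *For each $\delta\in(0,1)$ there is $K_\delta$ with the following property. If $\Lambda\ge1$ and $\log n\ge K_\delta(\Lambda\log(e\Lambda))^{1/3}$, then for every $T\ge2$ there is a test, depending on $n,\Lambda,\delta$, whose error probabilities are at most $\delta$ throughout $H_0$ and $H_\delta$.*

(ii) *There are absolute constants $c,\delta_0,\Lambda_0>0$ such that, if $\Lambda\ge\Lambda_0$ and $\log n\le c\Lambda^{1/3}$, then for some $T\ge n$ the two maximal error probabilities of every test of $H_0$ against $H_{\delta_0}$ add up to at least $1/2$.*

Testing is easier because estimation is made hard by particles that leave and return very often. These produce many short visits, which an exponential law does not allow.

*Moment conditions.* The threshold for $\log n$ falls from $\Lambda^{1/2}$ to $\Lambda^{1/3}$ as $p$ rises from 1 to 2, and then stays there. No moment bound of this kind restores the polynomial cost of the $M/G/\infty$ model, even when particles have bounded lifetimes.

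*Extensions and further work.* We have not matched the constants in the exponents, and Theorem 5.3 leaves a gap of order $(\log\Lambda)^{1/3}$. For $p<2$ our examples have unbounded mean occupation time, and we do not know whether a bound on it changes the threshold. The lower bounds concern the worst case and say nothing about a particular parametric motion. Indicator data $(I(Q_t=0))$ are a function of the counts, so the lower bounds hold for them too, but we have no upper bounds in that case.

## 6. Lower bounds and exponentiality: proofs

### 6.1 *Preliminaries*

Our particles will stay in the region for a while, leaving it briefly at Poisson times. The two systems will have laws for the rate of these absences that agree in their first $j$ moments. A common background of other particles will make the data depend on any one rate so smoothly that higher moments cannot be detected.

Write $\|\cdot\|_{TV}$ for the total mass of the variation of a signed measure. The first lemma supplies the matching moments. Its nodes, the squares together with a few extra points, follow Špalek (2008).

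LEMMA 6.1. *For an integer $j\ge1$ and $0<\theta\le1$ there is a finitely supported signed measure $\Delta$ on $[0,\theta j^2]$, with $\Delta\{0\}=1$, such that:*

(i) *$\Delta$ annihilates polynomials of degree at most $j$;*

(ii) *$\int(1+w)^{\max(p,2)}|\Delta|(dw)\le C$;*

(iii) *$H(u):=\int e^{-wu}\Delta(dw)$ is non-decreasing on $[0,\infty)$, with $0\le H(u)\le u$ and $H(1/2)\ge e^{-C/\theta}$.*

PROOF. Put $q:=\lceil p\rceil+2$. Let $v$ range over the $q+j$ nodes $\frac12,\frac13,\dots,\frac1{q+1},1,4,\dots,j^2$, and set
$$\Delta:=\delta_0-\sum_v\pi_v\delta_{\theta v},\qquad\pi_v:=\prod_{v'\ne v}\frac{v'}{v'-v}.$$
Then (i) is Lagrange's interpolation formula at 0.

For $v=i^2$, the other squares contribute to $|\pi_v|$ the factor $2(j!)^2/\{(j-i)!(j+i)!\}\le2$, and each small node contributes at most $i^{-2}$. So $|\pi_{i^2}|\le2i^{-2q}$. For a small node, $|\pi_v|\le C\prod_i(1-\frac1{2i^2})^{-1}\le C$. This gives (ii).

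Let $E_v$ be independent standard exponential variables. By partial fractions,
$$H(u)=P\Big(\sum_vE_v/v\le\theta u\Big).$$
So $H$ is a distribution function, and $H(u)\le P(E_1\le u)\le u$.

Put $y:=\theta/2$ and $r:=\lceil8/y\rceil$, and split the sum into three groups.

- The terms with $v=i^2$, $i>r$, have total mean at most $y/8$. They total at most $y/4$ with probability at least $1/2$.
- A term with $v=i^2$, $i\le r$, is at most $y/(4r)$ with probability at least $1-e^{-2i^2/r^2}\ge i^2/(2r^2)$. The product of these probabilities is at least $(2e^2)^{-r}$.
- Each of the other $q$ terms is at most $y/(2q)$ with probability at least $cy$.

Hence $H(1/2)\ge\frac12(2e^2)^{-r}(cy)^q\ge e^{-C/\theta}$. □

For $\ell>0$, call the intervals $[i\ell,(i+1)\ell)$, $i\in\mathbb Z$, *cells*. The next lemma uses a standard iteration from irregular sampling (Feichtinger and Gröchenig (1992)).

LEMMA 6.2. *There are $\ell>0$ and a probability density $k$, with $\int_{-1/2}^{1/2}k\ge1/2$ and $k(s)\le Ce^{-c\sqrt{|s|}}$, such that the following holds. For any choice of one point $\tau_i$ in each cell and any $\tau\in\mathbb R$, there are real $\gamma_i$ with*
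$$k(\cdot-\tau)=\sum_i\gamma_ik(\cdot-\tau_i),\qquad\sum_i|\gamma_i|\le2 .$$

PROOF. Take $k(s)$ proportional to $\prod_{i\ge1}\{\sin(as/i^2)/(as/i^2)\}^2$. The factors with $i^2\le a|s|/e$ are at most $e^{-2}$, which gives the decay. Fix $a$ so large that $[-1/2,1/2]$ has mass at least $1/2$.

The product is the characteristic function of a bounded random variable, so $k$ has compactly supported Fourier transform. Hence $k*\phi=k$ for some real Schwartz function $\phi$. Put $\ell:=1/(2\int|\phi'|)$.

For a finite signed measure $\chi$, let $\mathcal D\chi$ be obtained by moving the mass of each cell to its point $\tau_i$. Let $\mathcal R\chi$ be the measure with density $\phi*(\chi-\mathcal D\chi)$. A translation by at most $\ell$ moves $\phi$ by at most $1/2$ in $L^1$. Therefore
$$\|\mathcal D\chi\|_{TV}\le\|\chi\|_{TV},\qquad\|\mathcal R\chi\|_{TV}\le\tfrac12\|\chi\|_{TV},\qquad k*\chi=k*\mathcal D\chi+k*\mathcal R\chi .$$
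Iterating gives $k*\delta_\tau=k*\sum_{r\ge0}\mathcal D\mathcal R^r\delta_\tau$. The last sum is carried by the $\tau_i$ and has norm at most 2. □

Given an integer $m\ge1$, we fix a kernel $k$, a cell length $\ell$, an integer $b$ and a *background law* as follows.

*Case A* ($p\ge2$). Take $k=I_{[-1/2,1/2]}$, $\ell=1/2$ and $b=m^2$. The background law is the unit mass at 1.

*Case B* ($p<2$). Take $k$ and $\ell$ from Lemma 6.2, and $b=1$. The background law is exponential with mean $4m$.

A *source* with centre $\tau$ and activity $w$ emits a Poisson process of *blinks* with intensity $wk(\cdot-\tau)$. Fix a bounded interval $W$, and let $\mathcal K_{\tau,w}$ be the law of this process on $W$. A *layer* consists of $b$ sources with fixed centres in every cell, and with independent activities drawn from the background law. For laws of point processes, $*$ denotes independent superposition, extended bilinearly to signed measures.

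LEMMA 6.3. *If $\mathcal L$ is the law of the superposed blinks of a layer in $W$, then for all $\tau$ and $h\ge0$,*
$$\|\mathcal L*\mathcal K_{\tau,h}-\mathcal L\|_{TV}\le h/m .$$

PROOF. In Case A, $\mathcal L$ is Poisson with an intensity $y\ge m^2$, because every closed unit interval contains a cell. Poisson laws with intensities $y$ and $y'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt{y'}-\sqrt y)^2\}$. So their difference has norm at most $2\{\int(\sqrt{y'}-\sqrt y)^2\}^{1/2}$. For $y'=y+hk(\cdot-\tau)$ this is at most $h/m$.

In Case B, given the activities $(w_i)$, the layer is Poisson with intensity $\sum_iw_ik(\cdot-\tau_i)$. By Lemma 6.2, adding the new source has the same effect as replacing $(w_i)$ by $(w_i+h\gamma_i)$. A shift by $x$ changes the background law by at most $|x|/(2m)$ in norm. So the laws of the two sequences differ by at most $\sum_ih|\gamma_i|/(2m)\le h/m$. The two point processes are generated from these sequences by the same rule, so their laws differ by no more. □

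### 6.2 *Proof of Theorem 5.1*

It suffices to find two systems in the class whose data laws are at total variation distance at most $1/2$, and whose values of $G(1)$ differ by at least $ce^{-C\Psi_p}$. The two risks of any estimator then add up to at least half that difference.

We shall choose in turn a small $c_0\le1$, a large $K\ge1$ and a large $n_0$, each depending only on $p$. We may assume $n\ge\max(\Lambda,n_0)$. Indeed, raising $n$ to this value shrinks the class, and at this value $\Psi_p\le C$. Put
$$j:=\lceil20\log n\rceil,\qquad m:=\lfloor c_0(\Lambda/j)^{1/\kappa}\rfloor .$$

If $m=0$, then $\Lambda\le C\log n$, so $\Psi_p\ge c\log n$. Take $T=n$ and two $M/G/\infty$ queues with $\lambda=1$. In the first, all service times are 2. In the second, each is changed to $1/2$ with probability $1/(2T+4)$. Both queues are in the class, and the records agree with probability at least $1/2$. The values of $G(1)$ differ by $1/(2n+4)$, as required.

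From now on $m\ge1$, so $jm^\kappa\le c_0\Lambda$. Put
$$\theta:=\min\{1,m/(e^2j)\},\qquad T:=Kn.$$
Then $1/\theta\le C(1+\Psi_p)$, and also $1/\theta\le e^2j$. Take $\Delta$ and $H$ from Lemma 6.1. The positive and negative parts $\Delta^\pm$ have equal mass, which is at least 1.

Choose $L\ge2$ with
$$\int_{|s|\ge L-1}k(s)\,ds\le\min\{e^{-j},\tfrac12H(1/2)\}.\tag{6.1}$$
We can take $L=2$ in Case A and $L=Cj^2$ in Case B.

*Step 1: the two systems.* Let $\eta\in(0,1)$, to be chosen small at the end. To a source with centre $\tau$ attach the path that equals 1 on $[\tau-L,\tau+L)$, except on the intervals $[s,s+\eta)$ begun by its blinks $s\in(\tau-L,\tau+L)$. The path is 0 elsewhere.

Let $M_0$ be $2jb/\ell$ times the background law, and put
$$M_\pm:=M_0+c_0\Lambda\Delta^\pm .$$
In the system $\nu_\pm$, the pairs $(\tau,w)$ form a Poisson process with intensity $d\tau\,M_\pm(dw)$. We call the particles arising from $M_0$ *background* particles and the others *signal* particles. Write $\lambda_\pm$ and $G_\pm$ for the entry rates and occupation-time laws.

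*Step 2: both systems are in the class.* A source of activity $w$ emits a Poisson number $J$ of blinks, with mean $w$. Its path has between 1 and $J+1$ visits. Integrating over the centre, and then using Lemma 6.1(ii), gives
$$\int d_\xi(0,1]^p\,\nu_\pm(d\xi)\le\int E(J+1)^p\,M_\pm(dw)\le C\int(1+w)^pM_\pm(dw)\le C(jm^\kappa+c_0\Lambda).$$
This is at most $\Lambda$ for small $c_0$. In the same way,
$$\operatorname{var}N\le CT\int(1+w)^2M_\pm(dw)\le CT(jm^2+\Lambda)\le CT\Lambda^2.$$
Also $\lambda_\pm\ge c_0\Lambda$. Hence $n(\nu_\pm,T)\ge cT\ge n$ for large $K$. These bounds hold for every $\eta$.

*Step 3: the values of $G(1)$ differ.* Consider a source with centre 0. As $\eta\downarrow0$, its visits tend to the spacings into which its blinks cut $[-L,L]$. Put $u(s):=\int_s^{s+1}k$. The mean number of spacings is $1+w\int_{-L}^Lk$. The mean number longer than 1 is
$$g(w):=e^{-wu(-L)}+\int_{-L}^{L-1}wk(s)e^{-wu(s)}\,ds .$$
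By dominated convergence and Lemma 6.1(i), $\lambda_+$ and $\lambda_-$ have a common limit, at most $\Lambda$. Also $\lambda_\pm(1-G_\pm(1))\to\int g\,dM_\pm$.

Now $H'\ge0$ and $k(s)\ge k(s)-k(s+1)=-u'(s)$ almost everywhere. Keeping only $s\ge-1/2$ in the integral below, we obtain
$$\begin{aligned}-\int g\,d\Delta&=-H(u(-L))+\int_{-L}^{L-1}k(s)H'(u(s))\,ds\\&\ge H(u(-\tfrac12))-H(u(L-1))-H(u(-L))\ \ge\ \tfrac12H(1/2).\end{aligned}$$
The last step uses $u(-\frac12)\ge\frac12$, $H(u)\le u$ and (6.1). So for small $\eta$,
$$G_+(1)-G_-(1)\ge\tfrac14c_0H(1/2)\ge ce^{-C\Psi_p}.$$

*Step 4: an enlarged experiment.* The number of background centres in a cell is Poisson with mean $2jb$. It is below $jb$ with probability at most $(2/e)^{jb}\le e^{-j/4}$. Bring each such cell up to $jb$ by adding *fictitious* sources, with independent uniform centres and background activities. These emit blinks but do not contribute to $Q$.

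Take $W:=(-1,T]$. Let $Z$ be the superposition of the blinks in $W$ of all background sources, all fictitious sources, and the signal sources with centres in $[-L-1,T+L]$. Let $X$ consist of $Z$ and all the centres, each labelled as background, fictitious or signal. The law of $X$ does not involve $\eta$.

The labelled centres have the same law in both systems, so we condition on them. The only remaining difference is that the signal activities are independent with law proportional to $\Delta^+$ in one system, and to $\Delta^-$ in the other. We change these laws one at a time.

Fix a signal centre $\tau$ in $[-L-1,T+L]$ and a measurable $\psi$ with $|\psi|\le1$. Let $f(w)$ be the conditional mean of $\psi(Z)$ when the activity at $\tau$ is $w$. Conditioning on the number of blinks of this source gives $f(w)=e^{-w}\sum_i\psi_iw^i/i!$ with $|\psi_i|\le1$. So $f$ is smooth.

The background and fictitious sources contain $j$ disjoint layers, with laws $\mathcal L_1,\dots,\mathcal L_j$. Let $\mathcal M$ be the law of the part of $Z$ coming neither from these layers nor from $\tau$. Since $\mathcal K_{\tau,w}*\mathcal K_{\tau,h}=\mathcal K_{\tau,w+h}$, the $j$-th forward difference of $f$ at $w$ with step $h$ is the integral of $\psi$ against
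$$\mathcal M*\mathcal K_{\tau,w}*(\mathcal L_1*\mathcal K_{\tau,h}-\mathcal L_1)*\dots*(\mathcal L_j*\mathcal K_{\tau,h}-\mathcal L_j).$$
By Lemma 6.3 this measure has norm at most $(h/m)^j$. Letting $h\downarrow0$ gives $|f^{(j)}|\le m^{-j}$ on $[0,\infty)$. Taylor's formula and Lemma 6.1 then give
$$\Big|\int f\,d\Delta\Big|\le\|\Delta\|_{TV}\frac{(\theta j^2/m)^j}{j!}\le C\Big(\frac{e\theta j}{m}\Big)^j\le Ce^{-j}.$$
The mean number of activities to be changed is at most $C\Lambda(T+2L+1)\le Cn^2$. So the two laws of $X$ differ in norm by at most $Cn^2e^{-j}$.

*Step 5: the record is nearly a function of $X$.* We have
$$Q_t=\#\{\text{non-fictitious centres }\tau:\ \tau-L\le t<\tau+L\}-Z(t-\eta,t]\qquad(0\le t\le T),$$
unless one of three events occurs.

(a) A fictitious source blinks in $W$. The mean number of such blinks is at most $C(T+1)\Lambda e^{-j/4}$.

(b) A particle blinks in $W$ at distance $L-1$ or more from its centre. By (6.1), the mean number of such blinks is at most $C(T+1)\Lambda e^{-j}$.

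(c) Two blinks of one particle in $W$ are within $\eta$ of each other. There are finitely many blinks in $W$, so this probability tends to 0 with $\eta$.

Since $\Lambda\le n$ and $e^{-j/4}\le n^{-5}$, the total variation distance between the two laws of the record is at most $Cn^{-3}+o(1)$ as $\eta\downarrow0$. This is below $1/2$ for large $n_0$ and small $\eta$. Together with Steps 2 and 3, this proves the theorem. □

### 6.3 *Proof of Theorem 5.3*

(i) We first show that $H_0$ limits the number of returns. Write $d$ for $d_\xi(0,1]$, and let $r\ge1$. A path with $d\ge r+1$ has $r$ complete visits within $(0,1]$. Their total length is at most 1, so at least $r/2$ of them last at most $2/r$. Under $H_0$, therefore,
$$\nu(d\ge r+1)\le\frac2r\,\lambda G_0(2/r)\le\frac{4\Lambda}{r^2}.$$
It follows that $\nu(d\ge i)\le16\Lambda/i^2$ for all $i\ge1$. By (4.3), for $z\in\Gamma_\epsilon$ and $x\le1$,
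$$-\log|P_x[z]|\le\Lambda\epsilon^2+\epsilon^2\sum_{i\le\lceil2/\epsilon\rceil}2i\,\nu(d\ge i)\le C\Lambda\epsilon^2\log(e/\epsilon).\tag{6.2}$$

Take $\epsilon:=(\Lambda\log(e\Lambda))^{-1/3}$. The right side of (6.2) is then at most $C/\epsilon$, while $\log n\ge K_\delta/\epsilon$. Accept $H_0$ if and only if
$$\inf_{x\le1,\ z\in\Gamma_\epsilon}|\hat P_x[z]|\ge n^{-1/16}\qquad\text{and}\qquad\|\hat G-G_0\|_\infty<\delta/2.\tag{6.3}$$

Let $K_\delta$ be large. Then $n\ge e^{K_\delta}$ is large, and $\Lambda\le(\log n)^3\le n^{1/8}$. By Lemma 4.2 and Markov's inequality, $\mathcal E\le n^{-1/8}$ with probability at least $1-Cn^{-1/8}\ge1-\delta$. We show that the test is correct on this event.

Under either hypothesis, if the first condition in (6.3) holds, then the second bound in (4.2) and Lemma 4.3 give
$$\|\hat G-G\|_\infty\le4(2n^{-1/16})^{\epsilon/\pi}\le8e^{-K_\delta/(16\pi)}<\delta/2 .$$
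Under $H_\delta$ the two conditions therefore cannot both hold. Under $H_0$, (4.1) and (6.2) give
$$|\hat P_x[z]|\ge n^{-C/K_\delta}-2(\log n)^4n^{-1/8}\ge n^{-1/16}.$$
So the first condition holds, and hence also the second.

(ii) We may raise $n$ to $\max(n,\Lambda,n_0)$, since for large $\Lambda_0$ the bound on $\log n$ is preserved. Use the construction of Section 6.2 with $p=2$ and with $\Lambda':=c_1\Lambda$ in place of $\Lambda$, where $c_1$ is a small absolute constant. If $c$ is small and $\Lambda_0$ is large, then $m\ge e^2j$. So $\theta=1$, and $H(1/2)$ is bounded below by an absolute constant.

Make one change: give each particle its own value of $L$, independent and uniform on $[2,3]$. Include these values in $X$, and use $[-4,T+3]$ as the range of signal centres in $Z$. Steps 2–5 are unaffected.

Given the blinks of a particle, the lengths of its first and last visits now have densities at most 1. Any other visit runs between two blinks. The mean number of these with length in $dx$ is at most
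$$w^2\int k(s)k(s+\eta+x)\,ds\,dx\le w^2dx.$$
So $\lambda_+G_+(dx)$ is carried by $[0,6]$, with density at most $\int(2+w^2)M_+(dw)\le C\Lambda'$. For small $c_1$ this density is at most $\frac14\Lambda e^{-x}$.

Add to both systems the same independent $M/G/\infty$ queue, in which customers with service time in $dx$ arrive at rate
$$\tfrac12\Lambda e^{-x}dx-\lambda_+G_+(dx).$$
The first system now has entry rate $\Lambda/2$ and occupation-time law exactly $G_0$. By Step 3, for small $\eta$ the second has entry rate at most $\Lambda$, and its value of $G(1)$ differs from $G_0(1)$ by at least $\frac12c_0c_1H(1/2)$. This exceeds an absolute constant $\delta_0$.

The added queue has rate at least $\Lambda/4\ge1$, so its effective number is at least $T\ge n$. The effective number of an independent superposition is at least the smaller of the two effective numbers. Hence both systems lie in $\mathcal C_1(T,n,\Lambda)$.

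Adding the same independent process cannot increase the total variation distance between the records, which is therefore at most $1/2$. So the two error probabilities of any test add up to at least $1/2$. □
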